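# Learning Time-Varying Coverage Functions Uniformly in Time at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying coverage function describes how the reach of a set of items grows with time. Du, Liang, Balcan and Song showed that $\tilde O(\epsilon^{-7/2})$ counting processes suffice to learn it with squared error $\epsilon$ at each fixed time. They assume a smooth positive intensity and a latent distribution within a factor $C$ of a known one. We remove both assumptions, control the error along the entire trajectory, and determine the optimal sample size. For $n$ items, total weight $Z$ and $\epsilon\le\sqrt Z$, we show that $O(nZ^3/\epsilon^2)$ samples always suffice, with no logarithmic factor and no dependence on the time window. Given a reference distribution, a polynomial-time algorithm needs $O(Z^3\log(2C)/\epsilon^2)$ samples. The smaller of the two bounds is optimal up to a constant when $Z^2/\epsilon$ is large and at most polynomial in $n$. Learning a twice differentiable intensity is strictly harder, with optimal exponent $9/4$.

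## 1 Introduction

Coverage functions model diminishing returns in many settings, from the influence of users in a social network [2] to the value of a bundle of goods [3]. They usually have to be estimated from data. The static problem has been studied with exact function values [3, 4] and with cascades that reveal which nodes were activated [5, 6, 7].

Du, Liang, Balcan and Song [1] introduced a dynamic version. The target $f(\mathcal S,t)\in[0,Z]$ depends on a set and a time, and an observation contains only a set and the timestamps of the events it caused. Their main result, Theorem 4, bounds the error at each fixed time. It needs a smooth positive intensity (A1) and a known distribution close to the latent one (A2). As they note, their practical choice of this distribution may be far from the truth. They give no lower bound.

We show that neither assumption is needed, and that in the worst case a whole trajectory costs no more samples than one time point. For $\epsilon\le\sqrt Z$ the results are as follows.

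| | Assumptions | Squared error | Samples |
|---|---|---|---|
| [1, Theorem 4] | (A1), (A2), constants fixed | $\sup_t\mathbb E_{\mathcal S}$ | $\tilde O(Z^{11/2}T^{7/2}/\epsilon^{7/2})$ |
| Theorem 6(i) | neither | $\mathbb E_{\mathcal S}\sup_t$ | $O(nZ^3/\epsilon^2)$ |
| Theorem 6(ii), efficient | one side of (A2) | $\mathbb E_{\mathcal S}\sup_t$ | $O(Z^3\log(2C)/\epsilon^2)$ |
| Theorem 7, $Z^2/\epsilon\le n^{O(1)}$ | (A1), (A2) | at $t=T$ only | $\Omega(\min\{n,\log C\}Z^3/\epsilon^2)$ |

At one prescribed time, $f/Z$ is a convex combination of $2^n$ disjunctions, so the exponent $2$ is familiar from convex aggregation [8, 9]. That argument does not control a supremum over time, since each set may have its own unknown time scale. The closest work on whole curves is functional regression of distribution functions [10, 11]. Its bounds depend on the dimension or spectrum of a known basis. Under the weakest spectral assumption of [11], they give $\tilde O(\epsilon^{-3})$ samples for the time-integrated squared error.

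Our main device is a multiscale loss whose time intervals are cut at the medians of the learner's own current estimate. If the truth gives these intervals similar masses, the noise decays geometrically across scales. If it does not, the learner makes enough progress to pay for the extra noise. We combine this device with established tools: the Prod update [12], random features [1, 13], and augmented inverse-probability weighting [14]. The lower bound uses Assouad's method, and its simplest case resembles the construction for max-norm matrix completion [15].

## 2 Time-Varying Coverage Function

**Definition.** Let $\mathcal V$ be a set of $n$ items. By [1, Lemma 1], a time-varying coverage function is specified by a constant $Z$ and a distribution $\mathbb Q$ of change points $\tau\in[0,\infty]^{\mathcal V}$:
$$f(\mathcal S,t)=Z\cdot\mathbb Q\{t(\mathcal S,\tau)\le t\},\qquad t(\mathcal S,\tau):=\min_{s\in\mathcal S}\tau_s .$$
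We take $Z\ge1$ to be known. As in [1], the target is continuous in $t\in[0,T]$ and $f(\mathcal S,0)=0$. Our estimates have the same form with a finitely supported distribution, so they are step functions of $t$.

**Representation.** For a distribution $R$ of change points, let $p^R_{\mathcal S}$ be the law of $t(\mathcal S,\tau)$ restricted to $[0,T]$. Put $p_{\mathcal S}=p^{\mathbb Q}_{\mathcal S}$, so that $f(\mathcal S,t)=Zp_{\mathcal S}[0,t]$. For a signed measure $\mu$, write $\mu(g)=\int g\,d\mu$ and
$$\|\mu\|_{\rm KS}=\sup_{t\le T}|\mu[0,t]|,\qquad v(\mu)=\sup\sum_I\mu(I)^2 .$$
The last supremum is over finite families of disjoint intervals, with single points allowed. Note that $\|\mu\|_{\rm KS}^2\le v(\mu)$.

A *test* is a pair $(\mathcal S,L)$, where $L$ is a possibly empty initial segment of $[0,T]$. We say that $\tau$ *passes* it if $t(\mathcal S,\tau)\in L$.

**Lemma 1.** *The vectors $\tau$, viewed as classifiers of tests, have VC dimension at most $n$. Hence they produce at most $(ek/n)^n$ patterns on any $k\ge n$ tests.*

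*Proof.* Suppose $n+1$ tests $(\mathcal S_i,L_i)$ are shattered. Choose $\tau^i$ passing only test $i$, and $s_i\in\mathcal S_i$ with $\tau^i_{s_i}\in L_i$. Some $i\ne j$ have $s_i=s_j$. Initial segments are nested, so we may assume $L_i\subseteq L_j$. Then $\tau^i$ also passes test $j$, a contradiction. The count is Sauer's lemma. $\square$

## 3 Model for Observations

**Counting process.** The data are i.i.d. pairs $(\mathcal S_i,N_i)$, where $\mathcal S_i$ has an arbitrary unknown distribution $\mathbb P$. Given $\mathcal S_i$, the process $N_i$ has unit jumps and compensator $f(\mathcal S_i,\cdot)$. This compensator is deterministic and continuous, so $N_i$ is conditionally Poisson by Watanabe's theorem [16]. The random measure $Y_i=dN_i/Z$ therefore satisfies
$$\mathbb E[Y_i(g)\mid\mathcal S_i]=p_{\mathcal S_i}(g),\qquad \operatorname{Var}[Y_i(g)\mid\mathcal S_i]=p_{\mathcal S_i}(g^2)/Z. \tag{1}$$

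**Error criterion.** We use
$$\mathcal L(\hat f)=\mathbb E_{\mathcal S\sim\mathbb P}\sup_{0\le t\le T}\big(\hat f(\mathcal S,t)-f(\mathcal S,t)\big)^2,$$
which dominates the error in [1, Theorem 4]. As in the proof of that theorem, guarantees are in expectation over the training data. For $0<\epsilon\le Z^2$, set
$$\gamma=\epsilon/Z^2,\qquad J=\lceil\log_2(2/\sqrt\gamma)\rceil,\qquad \eta=\min\{Z\gamma,\ 1/(48J^4)\}.$$

## 4 Parametrization

The assumptions of [1] are:

- (A1) The intensity $a=\partial f/\partial t$ is smooth, and bounded above and away from zero.
- (A2) A known distribution $\mathbb Q'$ satisfies $\mathbb Q'/C\le\mathbb Q\le C\mathbb Q'$.

Our hypotheses are probability vectors $w$ on finitely many features $\tau_1,\dots,\tau_W$. In place of kernel smoothing, we compare measures on an adaptive tree.

**Median tree.** Let $q$ be a finitely supported measure on $[0,T]$ of mass at most $1$. Level $0$ consists of one *active* cell, $[0,T]$. For $j=1,\dots,J$, form the level $\mathcal D_j$ from the active cells $I$ of level $j-1$:

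- If $q(I)=0$, copy $I$ and keep it active.
- Otherwise, let $x$ be the smallest atom in $I$ with $q(I\cap[0,x])\ge q(I)/2$. Cut $I$ into $I\cap[0,x)$, $\{x\}$ and $I\cap(x,T]$. Only the two outer cells are active.

Active cells of level $j$ have mass at most $2^{-j}$. Thus $\mathcal D_j$ has at most $2^{j+1}$ disjoint cells, each with $q(I)\le2^{1-j}$. Define
$$\|\mu\|_q^2=\sum_{j=1}^Jj^2\sum_{I\in\mathcal D_j}\mu(I)^2\ \le\ J^3v(\mu).$$

**Lemma 2.** *For nonnegative measures $\mu,\nu$, we have $\|\mu-\nu\|_{\rm KS}\le3\|\mu-\nu\|_q+\max_{I\in\mathcal D_J}\nu(I)$.*

*Proof.* Follow the cells containing $t$ down the tree. This writes $[0,t]$ as a disjoint union of at most two cells per level and a possibly empty remainder inside one cell $I\in\mathcal D_J$. By Cauchy–Schwarz, the whole cells contribute at most $(2\sum_j j^{-2})^{1/2}\|\mu-\nu\|_q\le2\|\mu-\nu\|_q$. The remainder contributes at most $\max\{\mu(I),\nu(I)\}\le\nu(I)+\|\mu-\nu\|_q$. $\square$

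**Random function approximation.** The tree will depend on the features. We therefore approximate in $v$, which controls all trees at once. Features can come from $\mathbb Q'$ or, with no assumption, from the data. Both lemmas are proved in Appendix A.

**Lemma 3.** *Suppose $\mathbb Q\le C\mathbb Q'$ and $0<\delta<1$. Draw $W\ge24C\log(2/\delta)$ features i.i.d. from $\mathbb Q'$. With probability at least $1-\delta$, they carry a distribution $u$ with $\mathrm{KL}(u\|\mathrm{uniform})\le\log(2C)$ and*
$$\mathbb E_{\mathcal S}\,v(p^u_{\mathcal S}-p_{\mathcal S})=O\Big(\frac CW\Big[\log^2\frac WC+\log\frac2\delta\Big]\Big).$$

**Lemma 4.** *From $m\ge n$ samples one can construct a feature set $\Gamma$ with $\log|\Gamma|=O(n\log(em/n))$, which carries a distribution $u$ with*
$$\mathbb E\,\mathbb E_{\mathcal S}\,v(p^u_{\mathcal S}-p_{\mathcal S})=O\big((n/m)\log(em/n)\big).$$

## 5 Learning Algorithm

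Let $I_j(x)$ be the cell of level $j$ containing $x$, or the empty set if there is none.

---

**Algorithm 1** MedianTreeLearner

INPUT: samples $(\mathcal S_i,N_i)_{i\le m}$ and features $\tau_1,\dots,\tau_W$.

Let $w_1$ be uniform. For $i=1,\dots,m$:

1. Build the median tree of $q_i=p^{w_i}_{\mathcal S_i}$.
2. Set $h_i(x)=\sum_{j=1}^Jj^2\,(Y_i-q_i)(I_j(x))$.
3. Set $w_{i+1,l}\propto w_{i,l}\big(1+\eta h_i(t(\mathcal S_i,\tau_l))\big)$.

OUTPUT: $\hat f(\mathcal S,t)=Zp^{\bar w}_{\mathcal S}[0,t]$, where $\bar w=\frac1m\sum_{i\le m}w_i$.

---

The weights stay positive because $h_i\ge-J^3$.

**Computation.** A round computes and sorts $W$ jump times, then sends these times and the observed events down the tree. It costs $O\big(W(|\mathcal S_i|+\log W)+J(W+N_i(T))\big)$ operations. Each sample is read once.

## 6 Sample Complexity

We state the results here and prove them in Appendix B. The key estimate bounds the error of each iterate on its own tree. The noise from all $J$ levels together contributes only $O(\gamma)$.

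**Lemma 5.** *For any fixed features and any distribution $u$ on them,*
$$\frac1m\sum_{i=1}^m\mathbb E\|q_i-p_{\mathcal S_i}\|_{q_i}^2\le\frac{4\,\mathrm{KL}(u\|w_1)}{\eta m}+4J^3\,\mathbb E_{\mathcal S}v(p^u_{\mathcal S}-p_{\mathcal S})+O(\gamma).$$

Together with Lemma 3, this gives the efficient bound. Together with Lemma 4, it gives an assumption-free bound that is too large by a logarithm. To remove the logarithm, we use Algorithm 1 to find good trees and then refit on them. Write
$$\lambda=\log\frac{eZ^2}{\epsilon},\qquad M=\frac{Z^3}{\epsilon^2}+\frac{Z^2\lambda^8}{\epsilon}.$$
If $\epsilon\le\sqrt Z$, then $\epsilon/Z\le\gamma^{1/3}$, and so $M=O(Z^3/\epsilon^2)$.

**Theorem 6.** *There is an absolute constant $c$ such that the following hold for all $\mathbb P$, $T$ and $0<\epsilon\le Z^2$.*

*(i) Without (A1) or (A2), there is a learner that takes $m\ge cnM$ samples and outputs a time-varying coverage function $\hat f$ with $\mathbb E\mathcal L(\hat f)\le\epsilon$.*

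*(ii) Suppose $\mathbb Q\le C\mathbb Q'$. Run Algorithm 1, with $\epsilon$ scaled down by an absolute constant, on $m\ge cM\log(2C)$ samples and $W\ge cC(Z^2/\epsilon)\lambda^5\log(2/\delta)$ features drawn from $\mathbb Q'$. With probability at least $1-\delta$ over the features, $\mathbb E\mathcal L(\hat f)\le\epsilon$.*

Part (ii) also reduces the number of features from $\tilde O(\epsilon^{-5/2})$ to $\tilde O(\epsilon^{-1})$. The learner in part (i) is not efficient. This is to be expected, since distribution-free learning of even static coverage functions is as hard as learning disjoint DNF [4].

**Theorem 7.** *Let $k\ge1$ be an integer and $C\ge2$. Suppose*
$$1\le\frac{Z^2}{64\cdot12^k\epsilon}\le\Big\lfloor\frac n{2k}\Big\rfloor^k,$$
*and put $d=\min\{\lfloor n/2\rfloor,\lfloor\log_2C\rfloor\}$. There are $\mathbb P$ and $\mathbb Q'$ such that every learner using $m\le2^{-14}12^{-k}dZ^3/\epsilon^2$ samples has*
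$$\mathbb E\,\mathbb E_{\mathcal S}\big(\hat f(\mathcal S,T)-f(\mathcal S,T)\big)^2\ge2\epsilon$$
*for some $\mathbb Q$ satisfying (A2). Under this $\mathbb Q$, every nonempty set has a constant intensity in $[Z/(2T),Z/T]$.*

Fix $b$, and let $\epsilon\le\sqrt Z$ and $Z^2/\epsilon\le n^b$, with $Z^2/\epsilon$ large enough in terms of $b$. Taking $k=\lceil b\rceil+1$ shows that the optimal sample size is
$$\Theta_b\Big(\min\{n,\log C\}\cdot\frac{Z^3}{\epsilon^2}\Big),$$
where $C=\infty$ means that (A2) is dropped. This holds with or without (A1), and for one time point or the whole trajectory. Some relation between $n$ and $\epsilon$ is necessary, since for fixed $n$ one can average the observations of each set separately and obtain exponent $1$.

The analysis in [1] first estimates the intensity in Hellinger distance. For intensities between positive constants, this is equivalent to estimation in $L^2$. The next theorem shows that this route cannot reach exponent $2$.

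**Theorem 8.** *Let $Z=T=1$. Suppose $a\le\Lambda$ and $|\partial_t^2a|\le\Lambda$ on the support of $\mathbb P$, where $\Lambda$ is a sufficiently large constant. Consider the goal $\mathbb E\,\mathbb E_{\mathcal S}\int_0^1(\hat a-a)^2dt\le\epsilon$.*

*(i) If $\mathbb Q\le C\mathbb Q'$, then $O(\epsilon^{-9/4}\log(2C))$ samples and $\tilde O(C\epsilon^{-5/4}\log(2/\delta))$ features suffice, with probability at least $1-\delta$ over the features.*

*(ii) Under the hypotheses of Theorem 7, $\Omega(12^{-k}d\,\epsilon^{-9/4})$ samples are necessary, even if (A2) holds and $1/2\le a\le1$.*

## 7 Conclusions

Time-varying coverage functions can be learned uniformly in time without smoothness or a reference distribution. When $Z^2/\epsilon$ is polynomially bounded in $n$ and $\epsilon\le\sqrt Z$, our bounds are tight in $n$, $C$, $Z$ and $\epsilon$. They are attained by new learners. We leave open the exact rate of the likelihood method of [1], and the optimal sample size at accuracy exponentially small in $n$.

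## References

[1] N. Du, Y. Liang, M.-F. Balcan, L. Song. Learning time-varying coverage functions. NIPS, 2014.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[3] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. SODA, 2012.

[4] V. Feldman, P. Kothari. Learning coverage functions and private release of marginals. COLT, 2014.

[5] N. Du, Y. Liang, M.-F. Balcan, L. Song. Influence function learning in information diffusion networks. ICML, 2014.

[6] H. Narasimhan, D. Parkes, Y. Singer. Learnability of influence in networks. NIPS, 2015.

[7] X. He, K. Xu, D. Kempe, Y. Liu. Learning influence functions from incomplete observations. NIPS, 2016.

[8] A. Juditsky, A. Nemirovski. Functional aggregation for nonparametric regression. Ann. Statist., 2000.

[9] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

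[10] Q. Zhang, A. Makur, K. Azizzadenesheli. Functional linear regression of cumulative distribution functions. arXiv:2205.14545.

[11] H. Hu, R. Ai, S. Bates, D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359.

[12] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[13] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.

[14] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. JASA, 1994.

[15] T. Cai, W.-X. Zhou. Matrix completion via max-norm constrained optimization. Electron. J. Statist., 2016.

[16] P. Brémaud. *Point Processes and Queues*. Springer, 1981.

[17] J. Qian. The $p$-variation of partial sum processes and the empirical process. Ann. Probab., 1998.

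[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[19] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. Ann. Statist., 2014.

[20] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

# A Approximation Error

*Proof of Lemma 3.* Mark each $\tau_l$ independently with probability $C^{-1}(d\mathbb Q/d\mathbb Q')(\tau_l)$. The number $k$ of marks is Binomial$(W,1/C)$. By the Chernoff bound, $k\ge W/(2C)\ge8$ except with probability $e^{-W/(8C)}\le\delta/2$. Condition on such a set of marks. The marked features are then i.i.d. from $\mathbb Q$. Let $u$ be uniform on them, so its divergence from the uniform vector is $\log(W/k)\le\log(2C)$.

Fix $\mathcal S$. The quantile transform pulls disjoint intervals back to disjoint intervals. Hence $\mathbb Ev(p^u_{\mathcal S}-p_{\mathcal S})\le\mathbb Ev(\alpha)$, where $\alpha$ is the empirical measure of $k$ uniform points in $[0,1)$ minus Lebesgue measure.

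We bound this by the Rademacher–Menshov argument; sharper asymptotics appear in [17]. Put $H=\lceil\log_2k\rceil$. Every interval splits into at most $2H+2$ dyadic intervals of length at least $2^{-H}$ and two fragments of dyadic intervals of length $2^{-H}$. Disjoint intervals have disjoint pieces. Summing over dyadic $B$, Cauchy–Schwarz gives
$$v(\alpha)\le(2H+4)\Big[\sum_{|B|\ge2^{-H}}\alpha(B)^2+\sum_{|B|=2^{-H}}\big(\alpha(B)+2|B|\big)^2\Big],$$
since $\alpha(B)+2|B|$ is the total variation of $\alpha$ on $B$. The two sums have expectations at most $(H+1)/k$ and $5/k$. Thus $\mathbb Ev(\alpha)=O(\log^2k/k)$.

Let $G=(\mathbb E_{\mathcal S}v(p^u_{\mathcal S}-p_{\mathcal S}))^{1/2}$. Since $\sqrt v$ is a seminorm, changing one marked feature changes $G$ by at most $2/k$. McDiarmid's inequality gives $G\le\mathbb EG+\sqrt{2\log(2/\delta)/k}$ with probability at least $1-\delta/2$. The lemma follows because $\log^2k/k$ decreases for $k\ge8$. $\square$

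For Lemma 4 we use the $\epsilon$-net theorem, applied to symmetric differences.

**Fact A** ([18]). *Let a class of sets have VC dimension at most $d$, and draw $m\ge d$ i.i.d. points. The supremum of $\Pr(A\triangle A')$ over pairs that agree on all the points has expectation $O((d/m)\log(em/d))$.*

*Proof of Lemma 4.* From each sample choose a uniformly random event time $x_i$, and form the test $(\mathcal S_i,[0,x_i])$. If there is no event, use $(\mathcal S_i,\emptyset)$. With $z=p_{\mathcal S}[0,T]$, an event exists with probability $1-e^{-Zz}\ge z/2$, and the chosen time then has law $p_{\mathcal S}/z$. So the law of $(\mathcal S_i,x_i)$ dominates $\frac12\mathbb P(d\mathcal S)p_{\mathcal S}(dx)$.

Add the $n$ tests $(\{s\},[0,T])$. Let $\Gamma$ contain one vector for each attainable pattern on these $m+n$ tests. Lemma 1 bounds $|\Gamma|$. Let $u$ be the law of the representative of $\tau\sim\mathbb Q$, and put $E_{\mathcal S}(x)=(p^u_{\mathcal S}-p_{\mathcal S})[0,x]$. The added tests force $E_{\mathcal S}(T)=0$. Also, $|E_{\mathcal S}(x)|$ is at most the probability that $\tau$ and its representative disagree on $(\mathcal S,[0,x])$. By Fubini and Fact A,
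$$\mathbb E\,\mathbb E_{\mathcal S}\int|E_{\mathcal S}|\,dp_{\mathcal S}=O\big((n/m)\log(em/n)\big).$$

It remains to prove $v(p^u_{\mathcal S}-p_{\mathcal S})\le8\int|E_{\mathcal S}|\,dp_{\mathcal S}$. Let $\Psi(y)=y|y|/2$. The function $\Psi\circ E_{\mathcal S}$ increases only at the finitely many atoms of $p^u_{\mathcal S}$. Between them its differential is $-|E_{\mathcal S}|\,dp_{\mathcal S}$, because $p_{\mathcal S}$ has no atoms. It vanishes at $0^-$ and at $T$, so its total variation is $2\int|E_{\mathcal S}|\,dp_{\mathcal S}$. Now sum the elementary inequality $(y-y')^2\le4|\Psi(y)-\Psi(y')|$ over any disjoint intervals, using the appropriate one-sided values at their endpoints. $\square$

# B Sample Complexity

**Setup.** Functions on $[0,T]$ are extended by zero beyond $T$. For Theorem 6 it suffices to prove $\mathbb E\,\mathbb E_{\mathcal S}\|p^{\bar w}_{\mathcal S}-p_{\mathcal S}\|_{\rm KS}^2=O(\gamma)$ and rescale $\epsilon$. We use $2^{1-J}\le\sqrt\gamma\le2^{2-J}$ and $J=\Theta(\lambda)$.

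**Analysis Roadmap.** Section B.1 analyzes one update. Sections B.2 and B.3 prove the two parts of Theorem 6. Section B.4 proves the lower bound, and Section B.5 treats intensities.

## B.1 Bounding One Update

Suppose $\eta h\ge-1/2$ and $w'_l\propto w_l(1+\eta h(t(\mathcal S,\tau_l)))$. Since $z-z^2\le\log(1+z)\le z$ for $z\ge-1/2$, we have the Prod inequality [12]:
$$\mathrm{KL}(u\|w')-\mathrm{KL}(u\|w)\le\eta\,(p^w_{\mathcal S}-p^u_{\mathcal S})(h)+\eta^2p^u_{\mathcal S}(h^2). \tag{2}$$

Let $\Phi$ be a finite family of nonnegative functions, determined by $w$ and $\mathcal S$, with $\sum_{\phi\in\Phi}\phi^2\le B$ and $\eta B\le1/8$. Put
$$\|\mu\|^2=\sum_\phi\mu(\phi)^2,\qquad h=\sum_\phi(Y-p^w_{\mathcal S})(\phi)\,\phi,$$
and write $\Delta=p^w_{\mathcal S}-p_{\mathcal S}$ and $e=p^u_{\mathcal S}-p_{\mathcal S}$. Then $h\ge-B$, so (2) applies.

Condition on $w$ and $\mathcal S$. By (1), $\bar h:=\mathbb Eh=-\sum_\phi\Delta(\phi)\phi$, and $\bar h^2\le B\|\Delta\|^2$. Moreover,
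$$(\Delta-e)(\bar h)=-\|\Delta\|^2+\langle e,\Delta\rangle\le\tfrac12\big(\|e\|^2-\|\Delta\|^2\big).$$
Therefore
$$\mathbb E\big[\mathrm{KL}(u\|w')-\mathrm{KL}(u\|w)\big]\le-\tfrac{3\eta}8\|\Delta\|^2+\tfrac\eta2\|e\|^2+\eta^2p^u_{\mathcal S}(\operatorname{Var}h). \tag{3}$$

## B.2 Learning with Random Features

*Proof of Lemma 5.* Algorithm 1 is the case $\Phi=\{j\mathbf 1_I:I\in\mathcal D_j,\ 1\le j\le J\}$, with $B=J^3$ and $\|\cdot\|=\|\cdot\|_q$. Cauchy–Schwarz and (1) give
$$\operatorname{Var}h(x)\le\frac2Z\sum_jj^6p_{\mathcal S}(I_j(x)).$$
For each cell, $p^u_{\mathcal S}(I)p_{\mathcal S}(I)\le3\big(q(I)^2+\Delta(I)^2+e(I)^2\big)$. The median construction gives $\sum_{I\in\mathcal D_j}q(I)^2\le2^{1-j}$. Hence
$$p^u_{\mathcal S}(\operatorname{Var}h)\le\frac6Z\Big[\sum_{j\ge1}j^62^{1-j}+J^4\big(\|\Delta\|_q^2+\|e\|_q^2\big)\Big].$$
The series converges, $6\eta J^4/Z\le1/8$, and $\eta/Z\le\gamma$. So the right side of (3) is at most
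$$-\tfrac\eta4\|\Delta\|_q^2+\eta J^3v(e)+O(\eta\gamma).$$
Take expectations, sum over the rounds, and use $\mathrm{KL}\ge0$. $\square$

*Proof of Theorem 6(ii).* With probability at least $1-\delta$, Lemma 3 provides $u$ with $\mathrm{KL}(u\|w_1)\le\log(2C)$ and $J^3\mathbb E_{\mathcal S}v(p^u_{\mathcal S}-p_{\mathcal S})=O(\gamma)$. Since $1/\eta=O(\gamma M)$, the bound in Lemma 5 is $O(\gamma)$. Lemma 2 with $\nu=q_i$ gives
$$\|q_i-p_{\mathcal S_i}\|_{\rm KS}^2\le18\|q_i-p_{\mathcal S_i}\|_{q_i}^2+2\gamma.$$
As $w_i$ is independent of $\mathcal S_i$, we may replace $\mathcal S_i$ by a fresh set in expectation. Convexity of $\|\cdot\|_{\rm KS}^2$ transfers the bound to $\bar w$. $\square$

## B.3 Learning without a Reference Distribution

We need the following local maximal inequality.

**Fact B** ([19, Corollary 5.1] with the covering bound of [20]). *Let a finite class of sets have VC dimension at most $d$, and let each set have probability at most $\rho\le1$. For $k$ i.i.d. points,*
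$$\mathbb E\sup_A\big|\#\{\text{points in }A\}-k\Pr(A)\big|=O\big(\sqrt{kd\rho\log(e/\rho)}+d\log(e/\rho)\big).$$

*Proof of Theorem 6(i).* Use four independent batches, each of size $m=\lceil n(1/(Z\gamma^2)+J^8/\gamma)\rceil=O(nM)$. Then
$$\frac nm\le\min\Big\{Z\gamma^2,\frac\gamma{J^8}\Big\},\qquad\log\frac{em}n=O(J),\qquad\frac n{\eta m}=O(\gamma). \tag{4}$$

**Step 1: features.** Lemma 4 applied to the first batch gives $\Gamma$ and $u$ with
$$\log|\Gamma|=O(nJ),\qquad\mathbb E\,\mathbb E_{\mathcal S}v(p^u_{\mathcal S}-p_{\mathcal S})=O(\gamma/J^7). \tag{5}$$

**Step 2: trees.** Run Algorithm 1 on $\Gamma$ with the second batch, and choose one iterate $\tilde w$ uniformly at random. Put $q_{\mathcal S}=p^{\tilde w}_{\mathcal S}$. Write $\mathcal D_j(\mathcal S)$ and $\|\cdot\|_{\mathcal S}$ for its levels and norm. By Lemma 5, (4) and (5),
$$\mathbb E\,\mathbb E_{\mathcal S}\|q_{\mathcal S}-p_{\mathcal S}\|_{\mathcal S}^2=O(J\gamma). \tag{6}$$
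Let $\rho_j(\mathcal S)=\max_{I\in\mathcal D_j(\mathcal S)}p_{\mathcal S}(I)$. Then $\rho_j(\mathcal S)\le2^{1-j}+\|q_{\mathcal S}-p_{\mathcal S}\|_{\mathcal S}/j$. Since $\sqrt{J\gamma}=O(2^{-J/2})$, we obtain
$$\mathbb E\,\mathbb E_{\mathcal S}\,\rho_j(\mathcal S)=O(2^{-j/2}),\qquad\mathbb E\,\mathbb E_{\mathcal S}\,\rho_J(\mathcal S)^2=O(\gamma). \tag{7}$$

**Step 3: refitting.** In the third batch, abbreviate the subscript $\mathcal S_i$ to $i$. Draw independent fair bits $b_i\in\{0,1\}$, and set
$$\tilde Y_i=q_i+2b_i(Y_i-q_i).$$
Let $\hat R$ minimize $\sum_i\|p^R_i-\tilde Y_i\|_i^2$ over all distributions $R$ of change points. The vectors of cell masses form a polytope, so a finitely supported minimizer exists. Select one by a fixed rule.

Let $I_{ij}(\tau)$ be the cell of $\mathcal D_j(\mathcal S_i)$ containing $t(\mathcal S_i,\tau)$, or the empty set. Put
$$\xi_i=\tilde Y_i-p_i=2b_i(Y_i-p_i)+(2b_i-1)(p_i-q_i).$$
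Compare the objective at $\hat R$ and at $\mathbb Q$. Since both are mixtures of point masses,
$$\sum_i\|p^{\hat R}_i-p_i\|_i^2\le2\sum_i\langle\xi_i,p^{\hat R}_i-p_i\rangle_i\le4\sum_{j=1}^Jj^2(2\Xi_j+\Xi'_j), \tag{8}$$
where
$$\Xi_j=\sup_\tau\Big|\sum_ib_i(Y_i-p_i)(I_{ij}(\tau))\Big|,\qquad \Xi'_j=\sup_\tau\Big|\sum_i(2b_i-1)(p_i-q_i)(I_{ij}(\tau))\Big|.$$

*Bounding $\Xi_j$.* Condition on the first two batches, the sets $\mathcal S_i$ and the bits. The events of the samples with $b_i=1$ form a Poisson process on $\{1,\dots,m\}\times[0,T]$. Add a dummy location so that its total mean is exactly $mZ$.

Consider the finitely many sets $A_\tau=\{(i,x):x\in I_{ij}(\tau)\}$. A point $(i,x)$ lies in $A_\tau$ exactly when $t(\mathcal S_i,\tau)$ lies in the level-$j$ cell containing $x$, which is decided by two tests. By Lemma 1, these sets produce at most $(2ek/n)^n$ patterns on $k\ge n$ points, so their VC dimension is $O(n)$. Each has mean count at most $mZ\rho$, where
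$$\rho=\max\Big\{2^{-j},\frac1m\sum_i\rho_j(\mathcal S_i)\Big\}\le1.$$
Apply Fact B given the total count $k$, noting that $\log(e/\rho)\le2j$. Replacing $k$ by $mZ$ in the centering costs at most $\rho\,\mathbb E|k-mZ|\le\rho\sqrt{mZ}$. So the conditional mean of $Z\Xi_j$ is $O(\sqrt{mZnj\rho}+nj)$. By Jensen's inequality, (4) and (7),
$$\mathbb E\Xi_j/m=O\big(\gamma\sqrt j\,2^{-j/4}+\gamma^2j\big).$$

*Bounding $\Xi'_j$.* The sequence $(I_{ij}(\tau))_{i\le m}$ is determined by at most $2^{J+2}m$ tests. By Lemma 1 it takes $e^{O(nJ)}$ values. For each value, the sum in $\Xi'_j$ is a Rademacher sum with variance at most $\sum_i\|p_i-q_i\|_i^2$. The sub-Gaussian maximal inequality, (6) and (4) give
$$\mathbb E\Xi'_j/m=O\big(\sqrt{nJ\cdot J\gamma/m}\big)=O(\gamma/J^3).$$

Since $\gamma J^4=O(1)$, the expectation of (8) is $O(m\gamma)$. Lemma 2 with $\nu=p_i$, together with (7), now yields
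$$\frac1m\sum_i\mathbb E\|p^{\hat R}_i-p_i\|_{\rm KS}^2=O(\gamma). \tag{9}$$

To predict at new sets, choose an index $i^*$ uniformly. For any $\mathcal S$, replace $\mathcal S_{i^*}$ by $\mathcal S$ and $b_{i^*}$ by $0$, recompute $\hat R$, and put $g_{\mathcal S}=p^{\hat R}_{\mathcal S}$. This requires no observation for $\mathcal S$. When $\mathcal S\sim\mathbb P$, the index $i^*$ and the input to the fit have their original joint law conditioned on $b_{i^*}=0$. That event has probability $1/2$, so (9) implies
$$\mathbb E\,\mathbb E_{\mathcal S}\|g_{\mathcal S}-p_{\mathcal S}\|_{\rm KS}^2=O(\gamma). \tag{10}$$

**Step 4: returning a coverage function.** The fit defining $g_{\mathcal S}$ depends on $\mathcal S$, so we convert $g$ into one distribution on $\Gamma$. Start with uniform $w_1$. For each set $\mathcal S_i$ of the fourth batch, choose $t_i$ to maximize the absolute value of
$$z_i=(g_{\mathcal S_i}-p^{w_i}_{\mathcal S_i})[0,t_i].$$
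The maximum exists because both measures are finitely supported, and $|z_i|\le1$. Update with $h=z_i\mathbf 1_{[0,t_i]}$ and step size $1/4$. Put $y_i=(g_{\mathcal S_i}-p^u_{\mathcal S_i})[0,t_i]$. By (2), the divergence from $u$ changes by at most
$$\tfrac14z_i(y_i-z_i)+\tfrac1{16}z_i^2\le-\tfrac1{16}z_i^2+\tfrac18y_i^2.$$
Summing and using (4), (5) and (10), we get
$$\frac1m\sum_i\mathbb E\,\mathbb E_{\mathcal S}\|p^{w_i}_{\mathcal S}-g_{\mathcal S}\|_{\rm KS}^2\le\frac{16\log|\Gamma|}m+2\,\mathbb E\,\mathbb E_{\mathcal S}\|g_{\mathcal S}-p^u_{\mathcal S}\|_{\rm KS}^2=O(\gamma).$$
Output the average $\bar w$ of these iterates. Convexity, the triangle inequality and (10) finish the proof. $\square$

## B.4 The Lower Bound

*Proof of Theorem 7.* Put
$$\ell=\Big\lfloor\frac n{2k}\Big\rfloor,\qquad r=\Big\lfloor\frac{Z^2}{64\cdot12^k\epsilon}\Big\rfloor,\qquad\omega=\frac{3^{-k/2}}{2\sqrt r}.$$
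Reserve $d$ *row* items and $k$ further disjoint blocks of $\ell$ items. Fix a family $\mathcal B$ of $r$ distinct sets, each containing one item from every block. Let $y$ be a uniform sign vector on the blocks, and let $\chi_\beta(y)=\prod_{s\in\beta}y_s$.

**Claim.** *For every $\theta\in\{\pm1\}^{\mathcal B}$ there is a function $\psi_\theta(y)$, odd in each block, with $|\psi_\theta|\le1/2$ and $\mathbb E\psi_\theta\chi_\beta=\omega\theta_\beta$ for all $\beta\in\mathcal B$.*

This is the dual form of Khintchine's inequality. Let $X=\sum_\beta c_\beta\chi_\beta$. Applying the fourth-moment bound for Rademacher sums and Minkowski's inequality to one block at a time gives $\mathbb EX^4\le3^k\|c\|_2^4$. Hölder's inequality then gives $\mathbb E|X|\ge3^{-k/2}\|c\|_2$. So the functional $X\mapsto\omega\sum_\beta\theta_\beta c_\beta$ has norm at most $1/2$ on this subspace of $L^1$. By Hahn–Banach it is represented by a function bounded by $1/2$. Taking the odd part in each block preserves the bound and the prescribed coefficients, which proves the claim.

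**Construction.** Give each item a sign, and draw $U$ uniformly from $[0,T]$, independently of the signs. Set $\tau_s=U$ if the sign of $s$ is $-1$, and $\tau_s=\infty$ otherwise. Under $\mathbb Q'$, the signs are independent and fair.

For $\theta=(\theta_{s,\beta})\in\{\pm1\}^{d\times r}$, define $\mathbb Q_\theta$ by changing only the row signs $x_s$. Given all other signs, they are independent with means $\psi_{\theta_s}(y)$. The density of the signs relative to fair signs is
$$\prod_s\big(1+x_s\psi_{\theta_s}(y)\big)\in[2^{-d},(3/2)^d],$$
so (A2) holds. Every sign is marginally fair, so each nonempty set has a constant intensity in $[Z/(2T),Z/T]$.

Let $\mathbb P$ be uniform on the $dr$ sets $\{s\}\cup\beta$. Because $\psi$ is odd in each block, all signs in such a set equal $+1$ with probability $2^{-k-1}(1+\omega\theta_{s,\beta})$. Therefore
$$f(\{s\}\cup\beta,T)=Z(1-2^{-k-1})-\alpha\theta_{s,\beta},\qquad\alpha=2^{-k-1}Z\omega .$$
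The choice of $r$ gives $4\epsilon\le\alpha^2\le8\epsilon$.

**Testing.** Flipping $\theta_{s,\beta}$ affects only the samples with set $\{s\}\cup\beta$. The KL divergence between Poisson processes with intensities $a,a'$ is at most $\int(a-a')^2/a'$, which here is at most $8\alpha^2/Z$. So the divergence between the two laws of the data is at most $64m\epsilon/(Zdr)$. This is at most $1/2$ by the bound on $m$, since $r\ge Z^2/(128\cdot12^k\epsilon)$.

By Pinsker's inequality, the two laws have overlap at least $1/2$. The two squared errors of any prediction at this set sum to at least $2\alpha^2$. So the average of the two risks is at least $\alpha^2/2\ge2\epsilon$. Averaging over $\theta$ and over the sets proves the theorem. $\square$

## B.5 Learning the Intensity

*Proof of Theorem 8.* Divide $[0,1]$ into $K=\lceil\epsilon^{-1/4}\rceil$ equal bins, and let $z\in[0,1]$ be the position within a bin.

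(i) Let $\Phi$ contain the two functions $\sqrt Kz$ and $\sqrt K(1-z)$ on each bin, so that $B=K$. Run the update of Section B.1 from uniform weights with $\eta=\epsilon/(8K)$. By (1), $\operatorname{Var}h\le K^2\cdot\Lambda/K=\Lambda K$.

Each $\phi/\sqrt K$ is an average of indicators of subintervals of its bin, so $\|e\|^2\le2Kv(e)$. With the stated number of features, Lemma 3 gives $\mathbb E_{\mathcal S}\|e\|^2=O(\epsilon)$. Summing (3) and using convexity,
$$\mathbb E\,\mathbb E_{\mathcal S}\|p^{\bar w}_{\mathcal S}-p_{\mathcal S}\|^2=O\Big(\frac{K\log(2C)}{\epsilon m}+\epsilon\Big).$$

Let $\Pi\mu$ be the function that is linear on each bin and satisfies $\int\phi\,\Pi\mu\,dt=\mu(\phi)$ for all $\phi\in\Phi$. The Gram matrix on each bin has eigenvalues $1/2$ and $1/6$, so $\|\Pi\mu\|_{L^2}^2\le6\|\mu\|^2$. Also, $\Pi p_{\mathcal S}$ is the orthogonal projection of $a(\mathcal S,\cdot)$, so Taylor's theorem gives $\|\Pi p_{\mathcal S}-a\|_{L^2}\le\Lambda/K^2$. Hence $\hat a=\Pi p^{\bar w}_{\mathcal S}$ has error $O(\epsilon)$ once $m\ge K\log(2C)/\epsilon^2$. Rescaling $\epsilon$ gives the claim.

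(ii) Fix a smooth $\zeta:[0,1]\to[0,1]$ that vanishes near the endpoints and has $\int\zeta^2\ge3/4$. Repeat the construction of Section B.4 with a separate sign matrix $\theta^\kappa$ for each bin $\kappa$. When $U$ is at position $z$ of bin $\kappa$, give $x_s$ the conditional mean $\zeta(z)\psi_{\theta^\kappa_s}(y)$. Then (A2) and $1/2\le a\le1$ hold as before. On bin $\kappa$,
$$a(\{s\}\cup\beta,t)=1-2^{-k-1}-\alpha\,\theta^\kappa_{s,\beta}\,\zeta(z),$$
so $|\partial_t^2a|=O(\alpha K^2)=O(1)$ on the support of $\mathbb P$.

Flipping one sign now gives divergence at most $64m\epsilon/(drK)$. If $m\le drK/(128\epsilon)$, the same two-point argument on each set and bin gives average integrated risk at least $\frac12\alpha^2\int\zeta^2\ge\frac32\epsilon$. Thus $\Omega(12^{-k}d\,\epsilon^{-9/4})$ samples are necessary. $\square$
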